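# Beyond the Min-Cut: Myopic Adversaries in Networks with Linear Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unicast communication over an acyclic network of min-cut $C$ in which a hidden, non-causal adversary reads $z_{ro}$ links, overwrites $z_{wo}$ links, and does both on $z_{rw}$ links. Put $z_w=z_{wo}+z_{rw}$ and assume $1\le z_w<C$. Li, Bitar, Jaggi and Zhang give the capacity as $C-z_w$ if $C>z_{ro}+2z_w$, and as $(C-2z_w)^+$ otherwise. We show that this is only the worst case over networks. For a known network with linear relays, we give a necessary and sufficient graph condition for capacity $C-z_w$. Some networks satisfy it whenever $C>z_{ro}+z_w$, and this threshold is sharp. We also determine the secrecy capacity of every such network, and the exact capacity of every fixed linear network code for both stochastic and deterministic encoders. The codes are explicit, and for a fixed network code they run in time nearly linear in the packet length.

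## I. Introduction

Alice sends a message to Bob across a network of min-cut $C$. An adversary, James, controls three kinds of links:

- **Read-only links:** he sees the packets on $z_{ro}$ links.
- **Write-only links:** he replaces the packets on $z_{wo}$ links without seeing them.
- **Read-write links:** he sees and replaces the packets on $z_{rw}$ links.

Put $z_r=z_{ro}+z_{rw}$ and $z_w=z_{wo}+z_{rw}$. The rate $(C-2z_w)^+$ is achievable even if James sees everything [2], [3], and no rate above $C-z_w$ is achievable. The question is when his limited view makes the larger rate possible.

Jaggi et al. [3] attained $C-z_w$ for $C>z_r+2z_w$. Zhang et al. [4] showed that on parallel links the exact condition is $C>z_{ro}+2z_w$. Li, Bitar, Jaggi and Zhang [1] proved this condition sufficient on general networks, using random subspace codes and exhaustive decoding. Their main theorem also states that when the condition fails, the capacity of the network is $(C-2z_w)^+$. They note that this converse is meant to hold even when the topology is known.

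The other results we know for this adversary stop at the same threshold. Yao et al. [5] treat additive errors under the condition $C>z_r+z_w$; see also Hayashi et al. [6]. Overwriting becomes additive if James is allowed to read his write-only links, and their condition then becomes $C>z_{ro}+2z_w$. The same threshold appears in the recent work of Sayyari and Langberg [7] on perfect secrecy and node adversaries.

We show that the threshold can be passed, and for linear relays we determine exactly when.

1. A known network has capacity $C-z_w$ if and only if it has no *blocking pair* of attacks, a condition on paths in the graph (Theorem 1).
2. Throughout the range $z_{ro}+z_w<C\le z_{ro}+2z_w$, some networks have capacity $C-z_w$ (Corollary 1). For example, when $z_{ro}=0$ there is a network in which James may read and overwrite any $C-1$ links and the capacity is still $1$.
3. Every fixed linear network code has a capacity given by a finite rank formula (Theorem 2).
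4. In the setting of [1], with an unknown network and $C>z_{ro}+2z_w$, an explicit deterministic code attains $C-z_w$ (Theorem 3).

Thus the second case of [1, Theorem 1] is false as a statement about each network. It is correct as the worst case over networks of min-cut $C$. Its converse is taken from parallel links, and that argument does not account for links that cross the cut backwards.

| Work | Network | Condition for rate $C-z_w$ | Encoder | Time in packet length $n$ |
|---|---|---|---|---|
| [3] | unknown | $C>z_r+2z_w$ | stochastic | polynomial |
| [4] | parallel links | $C>z_{ro}+2z_w$ | stochastic | polynomial |
| [5], applied to overwriting | unknown | $C>z_{ro}+2z_w$ | stochastic | polynomial |
| [1] | unknown | $C>z_{ro}+2z_w$ | deterministic | exponential |
| Theorem 3 | unknown | $C>z_{ro}+2z_w$ | deterministic | nearly linear |
| Theorem 1 | known, linear relays | if and only if no blocking pair | stochastic; deterministic if $C>z_r+z_w$ | nearly linear |

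*Table I. Comparison with earlier work. Our constants depend on the network code and can be exponential in the network parameters.*

Several ingredients come from earlier work. Kim et al. [8] showed that backward links matter for zero-error correction with unequal link capacities, and our example is one of their zig-zag networks. The threshold $C>z_{ro}+z_w$ was found by Zhang et al. [9] for parallel links with feedback, several rounds and a causal adversary. Here it is reached in one pass against a non-causal adversary. Undirected paths are known to govern the feasibility of message transmission in directed networks with corrupted nodes and randomized relays [10], [11].

Our tag is the algebraic manipulation detection code of Cramer et al. [12]. The payload and secrecy layers follow Silva and Kschischang [13], and using message symbols as coins is an idea found in Guruswami and Smith [14]. The converse extends the symmetrization attack of [4].

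## II. Preliminaries

### A. Channel Model

**Notational conventions.** Fix any finite field $\mathbb F_q$. For a matrix $M$ and a subspace $D$, we write $M\bmod D$ for $M$ followed by the quotient map. A matrix lies in $D$ if all its columns do. Entropies are in base $q$, and $(x)^+=\max\{x,0\}$. We assume $1\le z_w<C$ throughout; otherwise the capacity is $C$ or $0$.

**Network model.** The network $\mathcal N$ is a finite acyclic directed multigraph with unit-capacity links. The source $s$ has no incoming links, the sink $t$ has no outgoing links, and the other nodes are *relays*.

In a *linear network code* $\mathcal L$ of *width* $\ell$, each link carries a vector in $\mathbb F_q^\ell$. Each relay $v$ applies a fixed linear map $\Lambda_v$ to its incoming vectors. A packet of length $n$ is handled as $n/\ell$ uses of $\mathcal L$. Taking $\ell=n$ covers all linear operations on packets.

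**Encoder and decoder.** Alice maps a uniform message $m$ to a matrix $X$. Each column of $X$ lies in $\mathbb F_q^N$, where $N=\ell\cdot\mathrm{outdeg}(s)$, and lists her outgoing vectors in one use. A *stochastic* encoder may use private coins, and a *deterministic* encoder may not. Bob decodes from the matrix $Y$ of his incoming vectors. There is no shared key.

**Adversarial model.** A *position* is a pair $a=(\mathcal R_a,\mathcal W_a)$ of sets of read and written links with
$$|\mathcal R_a\setminus\mathcal W_a|\le z_{ro},\qquad |\mathcal W_a\setminus\mathcal R_a|\le z_{wo},\qquad |\mathcal R_a\cap\mathcal W_a|\le z_{rw}.$$
Let $k$ be the number of positions. James knows the whole scheme and picks a position unknown to everyone else. He reads the packets sent into $\mathcal R_a$ and chooses the packets $S$ delivered by $\mathcal W_a$.

By linearity, what he reads is $G_aX$ plus a linear function of $S$, which he can subtract (compare [6]). The channel is therefore
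$$Z=G_aX,\qquad Y=A_aX+B_aS. \tag{1}$$
As in [1], $S$ is an arbitrary, possibly random, function of all of $Z$. This is the sense in which James is non-causal.

Let $D_a$ be the column space of $B_a$, and let $T$ be the transfer matrix without an attack. Writing the honest packets on $\mathcal W_a$ reproduces the honest output, so
$$A_a\bmod D_a=T\bmod D_a. \tag{2}$$
By choosing $S$ in topological order, one can make the differences between delivered and sent packets on $\mathcal W_a$ arbitrary. Hence $D_a$ is also the space of output changes caused by adding errors on $\mathcal W_a$.

**Code properties.** A rate $R$ is achievable if, for every $\epsilon>0$ and arbitrarily large $n$, some code with at least $q^{nR}$ messages has average error at most $\epsilon$ against every attack.

We write $R^*(\mathcal L)$ for the capacity when $\mathcal L$ is fixed and known. We write $R^*(\mathcal N)$ when the linear network code may also be designed. Both allow stochastic encoders, and the subscript "det" restricts to deterministic ones. The secrecy capacity $R^*_{\rm sec}(\mathcal N)$ also requires $I(m;Z)=0$ in every position.

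### B. Imitation

Fix $\mathcal L$ and put
$$\rho(a,b)=\operatorname{rank}\big(T\bmod (D_a+D_b)\big).$$
Position $a$ *imitates* $b$ if $A_a(\ker G_a)\subseteq D_b$. Equivalently, James' view in position $a$ determines $A_aX\bmod D_b$.

**Definition 1.** Given a set $\mathcal I$ of *informed* positions, write $a\triangleright b$ if $a\in\mathcal I$ or $a$ imitates $b$. Write $a\sim b$ if $a=b$, or if both $a\triangleright b$ and $b\triangleright a$.

- For stochastic encoders, take $\mathcal I=\emptyset$.
- For deterministic encoders, start with $\mathcal I=\emptyset$. Repeatedly add any position $c$ such that $T(\ker G_c)\subseteq D_a+D_b$ for some pair $a\sim b$, until none can be added.

The rule is monotone, so the final set does not depend on the order of additions.

### C. Blocking Pairs

The next notions depend only on the graph. Let $\mathcal P_a$ be the set of nodes reachable from $s$ by a directed path avoiding $\mathcal R_a\cup\mathcal W_a$. Let $\mathcal Q_b$ be the set of nodes that reach $t$ by a directed path avoiding $\mathcal W_b$. In particular, $s\in\mathcal P_a$ and $t\in\mathcal Q_b$.

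A link $e=(u,v)$ is *live* for $(a,b)$ if
$$u\in\mathcal P_a,\qquad v\in\mathcal Q_b,\qquad e\notin\mathcal R_a\cup\mathcal W_b.$$
The **undirected** multigraph $\mathcal H(a,b)$ has the same nodes as $\mathcal N$ and one edge for each live link $e=(u,v)$. This edge is $\{u,v\}$ if $e\notin\mathcal W_a$, and $\{u,s\}$ if $e\in\mathcal W_a$.

**Definition 2.** Distinct positions $a,b$ form a *blocking pair* if $s$ and $t$ are disconnected in both $\mathcal H(a,b)$ and $\mathcal H(b,a)$. Write $a\approx b$ if $a=b$ or they form a blocking pair.

### D. Main Results

**Theorem 1.** Let $\mathcal N$ be a known network with linear relays.

1. If $\mathcal N$ has no blocking pair, then $R^*(\mathcal N)=C-z_w$. If in addition $C>z_r+z_w$, then $R^*_{\rm det}(\mathcal N)=C-z_w$.
2. If $\mathcal N$ has a blocking pair, then
$$(C-2z_w)^+\le R^*(\mathcal N)\le\min\{z_{ro},\,C-z_w-1\}.$$
3. In both cases,
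$$R^*(\mathcal N)=\sup_{\mathcal L}\ \min_{a\approx b}\ \rho(a,b)/\ell,$$
where $\rho$ and $\ell$ are those of $\mathcal L$.

**Corollary 1.** For known networks with linear relays there are three regimes.

1. If $C>z_{ro}+2z_w$, every network has capacity $C-z_w$.
2. If $z_{ro}+z_w<C\le z_{ro}+2z_w$, some networks of min-cut $C$ have capacity $C-z_w$ and others have capacity $(C-2z_w)^+$.
3. If $C\le z_{ro}+z_w$, every network has capacity $(C-2z_w)^+$.

These results rest on the following formula. It applies, for example, to every realization of a random linear network code.

**Theorem 2.** For every known linear network code $\mathcal L$ of width $\ell$, each of $R^*(\mathcal L)$ and $R^*_{\rm det}(\mathcal L)$ equals
$$\frac1\ell\min_{a\sim b}\rho(a,b),$$
with the corresponding relation $\sim$ from Definition 1.

Explicit codes with error $\epsilon$ come within $O(\log(n/\epsilon)/n)$ of this rate. Encoding and decoding take $O(n\log(n/\epsilon))$ field operations. The constants depend on $\mathcal L$ and $k$.

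**Theorem 3.** Let $C>z_{ro}+2z_w$, and let $X$ and $Y$ be $C\times n$ matrices as in [1]. There is an explicit deterministic code of rate $C-z_w-O(\log(n/\epsilon)/n)$ with average error at most $\epsilon$ over every scalar linear network code whose $C\times C$ transfer matrix is invertible. Neither Alice nor Bob needs to know the network or its code.

Encoding and decoding take $O(n\log(n/\epsilon))$ field operations. The constants depend only on $q$ and $C$.

**Corollary 2.** For a known network with linear relays,
$$R^*_{\rm sec}(\mathcal N)=\begin{cases}(C-z_r-z_w)^+&\text{if $\mathcal N$ has no blocking pair,}\\0&\text{otherwise.}\end{cases}$$

## III. Analysis

### A. Sketch of the Achievability Proof

Consider a cut of two links, one of which James reads and overwrites. The first link is given $x_1$ and delivers $y_1$. A backward connection lets the tail of the second link send $x_2+y_1$. Bob computes $y_2-y_1$, which equals $x_2$ if James is on the first link.

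Now let Alice send $(x_1,x_2)=(-\sigma,\sigma)$. If James is on the second link, he sees zero, so he can only shift Bob's value by an amount independent of $\sigma$. A seed and a tag sent this way expose any change he makes to the message. The check always passes when he is on the first link. A test in one direction therefore resolves the pair.

In general, such a test exists whenever $a$ does not imitate $b$. If neither position of a pair can be tested, we lower the rate until both give the same message. Section III-D shows that a network code providing the test exists exactly when $\mathcal H(a,b)$ joins $s$ to $t$.

### B. Detailed Proof of the Achievability

The construction and Lemmas 1 and 2 apply to any list of $k$ channels of the form (1) with common input and output spaces. They do not use (2).

**Construction.** Fix a set $\mathcal J$ of positions and an integer $r\ge1$ with $r\le\operatorname{rank}(A_b\bmod D_b)$ for all $b$. Group every $\kappa\ge N$ columns into one column over $\mathbb K=\mathbb F_{q^\kappa}$. All the matrices and subspaces above extend $\mathbb K$-linearly.

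Choose $\gamma_1,\dots,\gamma_N\in\mathbb K$ linearly independent over $\mathbb F_q$. Let $\Gamma$ be the $N\times r$ Moore matrix with entries $\Gamma_{ij}=\gamma_i^{q^{j-1}}$.

The message is $m=(m_1,\dots,m_L)\in\mathbb K^L$. Choose $d\in\{L+3,L+4\}$ not divisible by the characteristic, and put
$$f(\alpha,m)=\alpha^d+\sum_{j=1}^L m_j\alpha^j .$$

To send a symbol $\sigma\in\mathbb K$ *hidden from $c$*, Alice sends the columns $\sigma x$ for all $x$ in a fixed $\mathbb F_q$-basis of $\ker G_c$. The codeword has two parts.

- **Payload.** Message symbols are grouped into $r$-tuples $p$, and each tuple is sent as the column $\Gamma p$.
- **Header.** For each $c\in\mathcal J$, a seed $\alpha_c$, its square $\alpha_c^2$, and the tag $\tau_c=f(\alpha_c,m)$ are sent hidden from $c$.

In the *stochastic version*, all message symbols are in the payload, and the seeds are independent and uniform.

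In the *deterministic version*, each $c\in\mathcal J$ has its own *block* of $|\mathcal J|$ consecutive message symbols, which are left out of the payload. The first symbol of the block serves as $\alpha_c$. The others, called *masks*, are also sent hidden from $c$. For this version we assume
$$A_b(\ker G_c)\not\subseteq D_b\qquad\text{for all $b$ and all $c\in\mathcal J$.} \tag{3}$$

**Lemma 1.** Let $M$ be a matrix over $\mathbb F_q$ with $N$ columns.

1. For $g\le r$, the first $g$ columns of $M\Gamma$ have rank $\min\{g,\operatorname{rank}M\}$.
2. Suppose $\operatorname{rank}M\ge r$. In the deterministic version, suppose also that $M(\ker G_c)\ne0$ for all $c\in\mathcal J$. Then $MX$ determines $m$, and each payload tuple or block symbol is determined by the columns that carry it.

*Proof.* Row $i$ of $M\Gamma$ is $(\beta_i,\beta_i^q,\dots)$, where $\beta_i=\sum_jM_{ij}\gamma_j$. Independent rows of $M$ give $\mathbb F_q$-independent elements $\beta_i$. A square Moore matrix on such elements is invertible [15, Lemma 3.51]. This proves part 1 and recovers the payload. A block symbol $\sigma$ is recovered from $\sigma Mx$, for a basis vector $x$ with $Mx\neq0$. ∎

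Say that $b$ *explains $Y$ by $\hat m$* if $Y-A_b\hat X$ lies in $D_b$ for some codeword $\hat X$ of $\hat m$. The true position explains $Y$ by the true message. By Lemma 1 with $M=A_b\bmod D_b$, each position explains $Y$ by at most one message.

**Lemma 2.** Suppose James is in position $a\in\mathcal J$. Except with probability at most $k(d+k)/|\mathbb K|$, no position that $a$ fails to imitate explains $Y$ by a wrong message.

*Proof.* Fix James' coins and write $\alpha=\alpha_a$. We first fix his view while leaving $\alpha$ uniform.

In the stochastic version, condition on $m$ and all other seeds.

In the deterministic version, condition on the message symbols outside block $a$. Except with probability at most $k^2/|\mathbb K|$, the seeds $\alpha_c$ with $c\ne a$ are distinct and nonzero. Assume that they are. The $|\mathcal J|-1$ tags $\tau_c$ with $c\neq a$ are affine functions of $\alpha$ and the $|\mathcal J|-1$ masks of block $a$. The coefficient matrix of the masks is a Vandermonde matrix with rows scaled by nonzero factors, so it is invertible. Now condition on these tags too. The seed $\alpha$ remains uniform, and each mask becomes an affine function of $\alpha$.

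In both versions, every $m_j$ is now a polynomial of degree at most one in $\alpha$. All columns of $X$ are fixed, except those that carry symbols hidden from $a$, and $G_a$ annihilates those. Hence $Z$ and $S$ are fixed.

Let $b$ be a position that $a$ does not imitate. Choose $x\in\ker G_a$ and a functional $\varphi$, both over $\mathbb F_q$, such that
$$\varphi(D_b)=0,\qquad\varphi(A_ax)=1.$$
Put $\mu=\varphi(A_bx)$.

Suppose $b$ explains $Y$ through a codeword $\hat X$ of $\hat m\ne m$. Let $\sigma$ be a symbol hidden from $a$, and let $\hat\sigma$ be its counterpart in $\hat X$. Combine the columns carrying $\sigma$ with the coefficients that express $x$ in the chosen basis, and apply $\varphi$. This gives
$$\sigma+\delta_\sigma=\mu\hat\sigma, \tag{4}$$
where $\delta_\sigma$ depends only on $S$ and is therefore fixed. Let $\delta_1,\delta_2,\delta_3$ be the offsets of the seed, its square and the tag.

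*Case $\mu\ne1$.* Equation (4) implies $(\alpha+\delta_1)^2=\mu(\alpha^2+\delta_2)$. This quadratic has leading coefficient $1-\mu\ne0$, so at most two values of $\alpha$ satisfy it.

*Case $\mu=1$.* The difference $\Delta=\hat m-m$ is the same for all $\alpha$ at which $b$ explains $Y$. For symbols in block $a$, this is (4). Every other symbol of $\hat m$ is determined by fixed columns of $Y$, by Lemma 1. The tag equation now reads
$$f(\alpha+\delta_1,m+\Delta)-f(\alpha,m)-\delta_3=0.$$
If $\delta_1\ne0$, the coefficient of $\alpha^{d-1}$ on the left is $d\delta_1\neq0$, because the terms involving the message have degree at most $L+1<d-1$. If $\delta_1=0$, the left side is $\sum_j\Delta_j\alpha^j-\delta_3$, which is a nonzero polynomial because $\Delta\ne0$. Either way there are at most $d$ roots.

A union bound over $b$ finishes the proof. ∎

**Parameters and running time.** Since $L\le Nn$, some $\kappa=O(\log(n/\epsilon))$ makes the bound in Lemma 2 at most $\epsilon$. The header has at most $k(k+2)N$ columns over $\mathbb K$, so the rate is at least $r/\ell-O(\kappa/n)$. For fixed $q$, the field $\mathbb K$ is constructed once, deterministically, in time polynomial in $\kappa$ [16].

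To test whether $b$ explains $Y$, Bob puts $M=A_b\bmod D_b$ and solves for the message by Lemma 1. In the stochastic version he also solves for each seed $\alpha_c$ with $M(\ker G_c)\neq0$. The other seeds do not affect $M\hat X$ and can be set to zero. He then re-encodes and compares $M\hat X$ with $Y\bmod D_b$. This takes $O(n/\kappa)$ operations in $\mathbb K$, hence $O(n\kappa)$ operations in $\mathbb F_q$. The same bound holds for encoding.

**Proof of achievability in Theorem 2.** Let $r=\min_{a\sim b}\rho(a,b)$, which we may assume is positive, and let $\mathcal J$ be the complement of $\mathcal I$.

Lemma 1 applies to $M=T\bmod(D_a+D_b)$ whenever $a\sim b$. In the deterministic case, its extra hypothesis holds because no position can be added to $\mathcal I$. Taking $a=b$ and using (2) verifies the assumptions of the construction, including (3).

Call a position $a$ *eligible* if it explains $Y$, and $a\triangleright b$ for every $b$ that explains $Y$ by a different message. Bob outputs the message of any eligible position.

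Let $a$ be the true position. If $a\in\mathcal I$, it is eligible. If $a\in\mathcal J$, it is eligible except with probability $\epsilon$, by Lemma 2. Suppose that $a$ is eligible and that some $b$ is eligible with a codeword $\hat X$ of a different message. Then $a\triangleright b$ and $b\triangleright a$, so $a\sim b$. By (2), $T(X-\hat X)$ lies in $D_a+D_b$. Lemma 1 shows that the two messages are equal, a contradiction. ∎

**Proof of Theorem 3.** Give James the unattacked packets on all links that he reads or writes. He can then compute the actual packets on those links in topological order, and realize any overwriting by adding errors.

It therefore suffices to handle all channels $Y=TX+BS$, $Z=GX$, where $T$ is invertible, $B$ is $C\times z_w$, and $G$ is $(z_{ro}+z_w)\times C$. There are at most $q^{3C^2}$ such channels. Treat each as a position, let $\mathcal J$ contain all of them, and take $r=C-z_w$.

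For any three positions $a,b,c$,
$$\dim A_a(\ker G_c)\ge C-z_{ro}-z_w>z_w\ge\dim D_b.$$
Thus (3) holds, and no position imitates any position. By Lemma 2 for the deterministic version, all explanations of $Y$ give the true message, except with probability $\epsilon$. ∎

### C. Converse

**Lemma 3.** Consider any code with average error at most $\epsilon$, and let $a\sim b$. Then $m$ can be guessed from
$$U=TX\bmod(D_a+D_b)$$
with error at most $\nu\epsilon$. Here $\nu=2$ in the stochastic case and $\nu=2^{k+2}$ in the deterministic case.

*Proof.* First let $a=b$. If James writes uniform noise, then $Y$ is uniform on $TX+D_a$, by (2). This output can be simulated from $U$ and passed to Bob's decoder, which errs with probability at most $\epsilon$.

Now let $a\neq b$. Let $(m',X')$ be a conditionally independent copy of $(m,X)$ given $U$. Let $Y$ be uniform on
$$(TX+D_a)\cap(TX'+D_b). \tag{5}$$
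This set is nonempty, because $T(X-X')$ lies in $D_a+D_b$.

James in position $a$ can produce this $Y$ if he knows $V=A_aX\bmod D_b$. Indeed, $V$ determines $U$ by (2), so he can sample $X'$. He then takes $B_aS$ uniform on
$$D_a\cap(TX'-A_aX+D_b),$$
a set that depends on $X$ only through $V$. Symmetrically, James in position $b$ can produce the same $Y$ from the input $X'$ if he knows $A_bX'\bmod D_a$.

If $a$ and $b$ imitate each other, both attacks are admissible. Bob's output then differs from each of $m$ and $m'$ with probability at most $\epsilon$. Hence $\Pr[m\ne m']\le2\epsilon$, and $m'$ is the required guess. This settles the stochastic case.

For a deterministic encoder, follow the construction of $\mathcal I$. Suppose that after $i$ additions, each informed position can guess $m$ from its view with error at most $\eta_i$, where $\eta_0=0$. Such a position can also guess $X$, and can run the attack above using that guess. Its attack agrees with the ideal one whenever the guess is right.

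So, for a pair related at this stage, Bob's output on (5) differs from each of $m$ and $m'$ with probability at most $\epsilon+\eta_i$. The message can thus be guessed from $U$ with error at most $\eta_{i+1}=2\epsilon+2\eta_i$.

The next position $c$ added to $\mathcal I$ satisfies $T(\ker G_c)\subseteq D_a+D_b$ for a related pair. Its view determines that pair's $U$, so it can guess $m$ with error at most $\eta_{i+1}$. There are at most $k$ additions, and $\eta_{k+1}\le2^{k+2}\epsilon$. ∎

The variable $U$ takes at most $q^{n\rho(a,b)/\ell}$ values. A code of rate $R$ therefore satisfies
$$1-\nu\epsilon\le q^{\,n(\rho(a,b)/\ell-R)}\qquad\text{for all }a\sim b. \tag{6}$$
This completes the proof of Theorem 2.

### D. From Network Codes to Networks

**Lemma 4.** If $s$ and $t$ are disconnected in $\mathcal H(a,b)$, then $a$ imitates $b$ under every linear network code. If they are connected, there is an explicit code of width $2$ under which $a$ does not imitate $b$.

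*Proof.* Fix a code and a functional $\varphi$ on Bob's incoming vectors. Define a functional $\varphi_e$ for every link, working backwards. On links into $t$, take the components of $\varphi$. At a relay $v$, put
$$(\varphi_e)_{e\in\mathrm{In}(v)}=(\varphi_e)_{e\in\mathrm{Out}(v)}\circ\Lambda_v.$$
In any execution where link $e$ is given $x_e$ and delivers $x'_e$, each relay $v$ satisfies
$$\sum_{e\in\mathrm{In}(v)}\varphi_e(x'_e)=\sum_{e\in\mathrm{Out}(v)}\varphi_e(x_e). \tag{7}$$

Take input zero and an attack from position $b$. Summing (7) over the relays gives
$$\varphi(Y)=\sum_{e\in\mathcal W_b}\varphi_e(x'_e-x_e).$$
The differences $x'_e-x_e$ can be chosen arbitrarily, so
$$\varphi(D_b)=0\iff\varphi_e=0\text{ for all }e\in\mathcal W_b. \tag{8}$$

*Disconnected case.* Take $x\in\ker G_a$ and $\varphi$ with $\varphi(D_b)=0$. Run the network on input $x$, with zeros delivered on $\mathcal W_a$.

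Every link of $\mathcal R_a\cup\mathcal W_a$ delivers zero. By forward induction, nodes outside $\mathcal P_a$ send only zeros. By (8) and backward induction, $\varphi_e=0$ on every link whose head is outside $\mathcal Q_b$. Also, $x_e=0$ on $\mathcal R_a$ and $\varphi_e=0$ on $\mathcal W_b$. Hence $w_e=\varphi_e(x_e)$ vanishes unless $e$ is live.

Regard $w_e$ as an $\mathbb F_q$-valued flow on the corresponding edge of $\mathcal H(a,b)$, directed away from the tail of $e$. By (7), this flow is conserved at every relay. Its net inflow at $t$ is $\varphi(A_ax)$.

Net inflows sum to zero over the component of $t$, and that component does not contain $s$. Thus $\varphi(A_ax)=0$. This holds for every $\varphi$ that vanishes on $D_b$, so $A_ax\in D_b$.

*Connected case.* Send one unit of flow along a simple path from $s$ to $t$ in $\mathcal H(a,b)$. With the orientation above, this gives values $w_e\in\{0,1,-1\}$, where $w_e=0$ for links that are not live. Prescribe vectors and functionals on $\mathbb F_q^2$ by
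$$x_e=\begin{cases}(1,0)^{\mathsf T}&\text{if }\mathrm{tail}(e)\in\mathcal P_a,\ e\notin\mathcal R_a,\\0&\text{otherwise,}\end{cases}\qquad
\varphi_e=\begin{cases}(w_e,1)&\text{if }\mathrm{head}(e)\in\mathcal Q_b,\ e\notin\mathcal W_b,\\0&\text{otherwise.}\end{cases}$$
Then $\varphi_e(x_e)=w_e$ on every link. Put $x'_e=0$ on $\mathcal W_a$ and $x'_e=x_e$ elsewhere. We now construct relay maps that realize these data.

At a relay $v$, write
$$\xi=(x'_e)_{\mathrm{In}(v)},\qquad\zeta=(x_e)_{\mathrm{Out}(v)},\qquad\psi=(\varphi_e)_{\mathrm{In}(v)},\qquad\chi=(\varphi_e)_{\mathrm{Out}(v)}.$$
These satisfy three conditions.

- Flow conservation gives $\psi(\xi)=\chi(\zeta)$.
- If $\xi=0$, then $v\notin\mathcal P_a$, so $\zeta=0$.
- If $\chi=0$, then $v\notin\mathcal Q_b$, so $\psi=0$.

Choose a functional $\theta$ with $\theta(\xi)=1$, or take $\theta=0$ if $\xi=0$. Choose a vector $\omega$ with $\chi(\omega)=1$, or take $\omega=0$ if $\chi=0$. Define
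$$\Lambda_v(y)=\theta(y)\,\zeta+\big(\psi(y)-\psi(\xi)\theta(y)\big)\,\omega.$$
The three conditions give $\Lambda_v(\xi)=\zeta$ and $\chi\circ\Lambda_v=\psi$.

The input $x=(x_e)_{\mathrm{Out}(s)}$ and the functional $\varphi=(\varphi_e)_{\mathrm{In}(t)}$ therefore induce the prescribed data. We get $G_ax=0$, and $\varphi(D_b)=0$ by (8). Finally, $\varphi(A_ax)=1$, because this is the inflow at $t$. So $a$ does not imitate $b$. ∎

We also need two rank bounds. For a set $\mathcal F$ of links, let $C_{\mathcal F}$ be the min-cut after deleting $\mathcal F$. The space $D_a+D_b$ contains all output changes caused by errors on $\mathcal W_a\cup\mathcal W_b$. Modulo this space, $T$ equals the transfer matrix of the network with those links deleted. Hence every code satisfies
$$\rho(a,b)\le\ell\, C_{\mathcal W_a\cup\mathcal W_b}. \tag{9}$$
On the other hand, routing along $C$ link-disjoint paths has $\ell=1$, $\operatorname{rank}T=C$ and $\dim D_a\le z_w$. For this code,
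$$\rho(a,a)\ge C-z_w,\qquad\rho(a,b)\ge(C-2z_w)^+. \tag{10}$$

**Proof of Theorem 1.** We begin with part 3. By Lemma 4, $a\approx b$ implies $a\sim b$ under every code. Inequality (6) with $\nu=2$ gives the upper bound, even if the network code varies with $n$.

For the lower bound, fix $\mathcal L$. Let $\mathcal L_j$ run side by side $j$ copies of $\mathcal L$ and the width-2 code of Lemma 4 for every ordered pair that has one. Its width is at most $j\ell+2k^2$. In such a direct sum, ranks add, and imitation holds only if it holds in every summand. Hence the stochastic relation $\sim$ of $\mathcal L_j$ is exactly $\approx$. Theorem 2 gives
$$R^*(\mathcal L_j)\ge\frac{j}{j\ell+2k^2}\min_{a\approx b}\rho(a,b),$$
where $\rho$ refers to $\mathcal L$. Letting $j\to\infty$ proves part 3.

For part 1, the lower bound follows from (10). The upper bound follows from (9), with $a=b$ writing $z_w$ links of a min-cut.

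Suppose also that $C>z_r+z_w$, and build $\mathcal L_j$ from the routing code. For large $j$, this code satisfies
$$\operatorname{rank}G_c\le z_r(j+2k^2)<j(C-z_w)\le\rho(a,a)\qquad\text{for all }a,c.$$
This rules out $T(\ker G_c)\subseteq D_a$. No position is ever added to $\mathcal I$, so deterministic encoders achieve the same rate.

For part 2, the lower bound again follows from (10). Let $a,b$ be a blocking pair. A directed path from $s$ to $t$ avoiding $\mathcal R_a\cup\mathcal W_a\cup\mathcal W_b$ would be a path in $\mathcal H(a,b)$. No such path exists, so
$$C_{\mathcal W_a\cup\mathcal W_b}\le z_{ro},\qquad C\le z_{ro}+2z_w. \tag{11}$$
By (9), $R^*(\mathcal N)\le z_{ro}$. This finishes the case $C>z_{ro}+z_w$.

If $C\le z_{ro}+z_w$, fix a min-cut. Choose two distinct $z_w$-subsets $\mathcal W_a,\mathcal W_b$ of it whose union has size $\min\{C,2z_w\}$. Let each position read the rest of the cut and $z_{rw}$ of its own written links. Then $t\notin\mathcal P_a$ and $t\notin\mathcal P_b$, so $t$ is isolated in both graphs and the pair is blocking. By (9) and (10),
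$$R^*(\mathcal N)=(C-2z_w)^+\le C-z_w-1.\qquad∎$$

**Proof of Corollary 1.** Part 1 follows from (11), and part 3 was just proved. Assume $z_{ro}+z_w<C\le z_{ro}+2z_w$.

On $C$ parallel links, choose $\mathcal W_a,\mathcal W_b$ as above. Let the remaining $(C-2z_w)^+\le z_{ro}$ links be read-only in both positions. Both graphs then contain only loops at $s$. The pair is blocking, and the capacity is $(C-2z_w)^+$ by (9) and (10).

For the other value, define the *ladder* on nodes $u_1,v_1,\dots,u_C,v_C$, with $s=u_1$ and $t=v_C$. It has a single link $e_i:u_i\to v_i$ for each $i$. For each $i<C$ it has three bundles
$$u_i\Rightarrow u_{i+1},\qquad v_i\Rightarrow v_{i+1},\qquad v_i\Rightarrow u_{i+1},$$
each consisting of $z_{ro}+2z_w+1$ parallel links. The ladder is acyclic. The links $e_i$ form a cut, and the bundles are large enough for $C$ link-disjoint paths, so the min-cut is $C$.

Take any positions $a,b$. Each bundle contains a link outside $\mathcal R_a\cup\mathcal W_a\cup\mathcal W_b$, and likewise with $a$ and $b$ exchanged.

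Let $i$ be the least index with $e_i\notin\mathcal R_a\cup\mathcal W_a$. Let $j$ be the least index with $e_j\notin\mathcal R_b\cup\mathcal W_b$. Both exist because $C>z_{ro}+z_w$, and by symmetry we may assume $i\le j$. Then
$$\mathcal P_a\supseteq\{u_1,\dots,u_C,v_i,\dots,v_C\},\qquad \mathcal Q_b\supseteq\{u_1,\dots,u_j,v_1,\dots,v_C\}.$$

If $i=j$, then $u_1,\dots,u_i,v_i,\dots,v_C$ is a path in $\mathcal H(a,b)$. If $i<j$, then $u_1,\dots,u_{i+1},v_i,\dots,v_C$ is such a path; it traverses the bundle $v_i\Rightarrow u_{i+1}$ backwards. So the ladder has no blocking pair, and its capacity is $C-z_w$. ∎

For example, take $C=2$ and $(z_{ro},z_{wo},z_{rw})=(0,1,0)$. The formula of [1] gives $0$, while the ladder has capacity $1$ even with deterministic encoders.

**Remark 1.** The ladder result is unaffected by two differences of convention with [1], because the proof of Theorem 2 uses only (1) and (2).

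First, one may take $Z$ to be the unattacked packets on the read links. For this reading, build the width-2 codes for the tuple $(z_{ro},0,z_w)$. Their inputs $x$ put zero on every link that James touches, so they remain hidden.

Second, $X$ and $Y$ may be restricted to $C$ packets. Each width-2 code is needed only through one input vector and one output functional, so fixed linear maps at $s$ and $t$ compress the scheme to that format.

**Remark 2.** The supremum in Theorem 1 need not be an integer. Take $z_{ro}=1$ and $z_w=2$. Join a new source by five parallel links to the node $u_1$ of the ladder with $C=4$.

The ladder argument still applies unless $\mathcal R_a\cup\mathcal W_a\cup\mathcal W_b$ or $\mathcal R_b\cup\mathcal W_a\cup\mathcal W_b$ contains all five new links. So for a blocking pair, $\mathcal W_a\cup\mathcal W_b$ consists of four new links. Every set of four occurs, with both positions reading the fifth link.

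Let $E_i$ be the image under $T$ of the inputs on the $i$th new link. The space $\operatorname{im}T=\sum_iE_i$ has dimension at most $4\ell$. It maps onto the direct sum of the five quotients $\operatorname{im}T/\sum_{j\ne i}E_j$. Some blocking pair therefore has $\rho\le4\ell/5$. Routing four symbols from each new link, at width $5$, attains this bound. Hence $R^*(\mathcal N)=4/5$.

**Remark 3.** The cut-set bound $C-z_w$ holds for arbitrary relays, so linearity costs nothing when there is no blocking pair. Our other converses use both linear relays and a non-causal James.

The restriction on relays can matter. In Remark 2, suppose $u_1$ could take a majority vote over five copies of the message and then run the stochastic encoder with its own coins. Lemma 2 holds for each fixed message in the stochastic version, so this would achieve rate $1$. We do not determine the capacity with general relays.

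### E. Secrecy Capacity

**Proof of Corollary 2.** *Achievability.* Suppose there is no blocking pair and $C>z_r+z_w$. Use the code $\mathcal L_j$ built from routing, and put
$$r=j(C-z_w),\qquad g=z_r(j+2k^2),$$
with $j$ large enough that $g<r$.

Modify the stochastic construction as follows. Fill the first $g$ entries of every payload tuple with uniform keys. The other entries carry $m$ and one uniform pad $\pi_c$ for each position. Use the tags $\tau_c=f(\alpha_c,m)+\pi_c$; hashes are padded in the same way in [7].

The proof of Lemma 2 still applies after conditioning also on the keys and pads. The pad in any explanation is determined by fixed payload columns, so its offset is absorbed into $\delta_3$. The code is therefore reliable.

Since $\operatorname{rank}G_a\le g$, Lemma 1 shows that the first $g$ columns of $G_a\Gamma$ span the column space of $G_a$. James' view of the payload is thus independent of the message, pads and seeds jointly. The header is a function of the seeds and tags, which are uniform and independent of $m$. Hence $I(m;Z)=0$. As $n\to\infty$ and then $j\to\infty$, the rate tends to at least $C-z_w-z_r$.

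*Converse.* Suppose $a,b$ is a blocking pair. By Lemma 4, $a$ imitates $b$, so its view $Z$ determines $U$. Lemma 3 and Fano's inequality give
$$I(m;Z)\ge(1-2\epsilon)nR-1.$$
No positive rate is possible, even under the weaker requirement $I(m;Z)=o(n)$.

The remaining bound is the usual cut argument, as in [5]. List the links of a min-cut in topological order, and let James write zeros on the last $z_w$ of them. Then $Y$ is a function of the unattacked packets on the first $C-z_w$ links. Those packets therefore determine $m$ with error at most $\epsilon$.

Another position reads the first $\min\{z_r,C-z_w\}$ of these links and has no write-only links. Its view determines their unattacked packets, by recursion in topological order. Fano's inequality gives
$$(1-\epsilon)nR\le I(m;Z)+n(C-z_w-z_r)^++1.$$
Letting $n\to\infty$ and $\epsilon\to0$ completes the proof. ∎

In particular, the ladder has positive secrecy capacity throughout the range $z_r+z_w<C\le z_{ro}+2z_w$, where [1, Corollary 1] gives zero.
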